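# How Many Deferred-Acceptance Auctions Does a Class Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sample-based auction designer fixes a class of auctions and lets the data choose a member. We ask how small the class can be when $m$ identical units are sold to $n$ bidders with decreasing marginal values. Every member must be deterministic, obviously strategyproof and individually rational, and must never pay a bidder. Values are unbounded integers, and the best member may be chosen in hindsight. Let $N=\min\{n,m\}$ and $\ell=(\ln N)/r$. As $\ell\to\infty$, the optimal welfare approximation ratio of a class of $r$ auctions is $(1+o(1))\,\ell/\ln\ell$. For large $N$ and $N^{-1/2}\le\epsilon\le1/2$, a $1-\epsilon$ fraction of the optimal welfare requires $\Omega(\epsilon^{-1/2}\log N)$ auctions, and $O(\epsilon^{-6}\log N)$ suffice. Every fixed ratio above 1 therefore costs $\log_2\ln N\pm O(1)$ bits of information. Without any information, the same number of random bits is necessary and sufficient for a constant ratio.**

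## I. Introduction

Deferred-acceptance (DA) auctions were introduced by Milgrom and Segal [2] and extended to several levels of service by Gkatzelis, Markakis and Roughgarden [3]. They are obviously strategyproof (OSP) in the sense of Li [4], and also weakly group-strategyproof (WGSP). In multi-unit auctions with decreasing marginal values, these properties cost welfare.

Fotakis, Soumalias and Patsilinakos [1] recover much of this loss with samples. Following the learning approach of [9], they fix a class of OSP auctions, the Unit Bundling class, and select a member from data. For concentrated distributions, its revenue is close to the optimal welfare. They then obtain weaker guarantees from only two samples.

Two samples still carry a great deal of information, which [1] uses to set a bundle and a price for each bidder. Even the zero-price members of the Unit Bundling class number $\binom{n+m}{n}$. We determine how far this dependence on the data can be reduced before the welfare guarantee fails. The threshold is a class of about $\ln N$ auctions. Well above it, a class can be nearly optimal. Well below it, every class has an unbounded ratio, however many samples are used to choose the member, and we find that ratio including its leading constant. Theorem 7.1 collects the results.

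The closest earlier work concerns a single auction. Gkatzelis et al. [3] gave an $O(\log n)$-approximate clock auction, and the lower bound of $\sqrt2$ for WGSP mechanisms that is quoted in [1]. Ron [5] asked whether a deterministic OSP auction can have a constant ratio. Ron and Schoepflin [6] proved a lower bound of 2 under the payment assumptions that we use. They also gave a randomized 400-approximation, which tosses a coin for each bidder. Our trade-off gives $(1+o(1))\ln N/\ln\ln N$ at its endpoint $r=1$, and reduces the number of coins to the optimal $\log_2\ln N+O(1)$.

Tight bounds for clock and OSP auctions were recently obtained for binary allocation under downward-closed constraints [7], [8]. Their hard instances rely on the feasibility constraint, which in our setting is just the supply. Clock auctions with unreliable predictions are studied in [10]. Measuring advice by its length is an idea from online algorithms [11].

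### A. The setting

A *class* is a finite set of auctions, fixed in advance for given $n$ and $m$. It has *ratio* at most $\rho$ if, on every valuation profile, some member obtains welfare at least $\mathrm{OPT}/\rho$. We write $\rho^*(n,m,r)$ for the infimum of the ratios of classes with at most $r$ members.

A lower bound on $\rho^*$ applies to every rule that selects a member from samples: take the distribution concentrated on the hard profile. This is the zero-variance limit of the distributions in [1]. The bound also applies to every lottery over the class. By individual rationality, it applies to revenue measured against $\mathrm{OPT}$ as well. It does not contradict [1], whose classes have real parameters.

Our upper bounds concern welfare only. Apart from the statement about random bits, they let the member be chosen in hindsight. We make no claims about running time.

### B. The main ideas

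The lower bounds rest on one conflict. To learn whether a bidder has much higher values, an OSP auction must promise her something, and units promised to low bidders are unavailable when high bidders appear. An adversary can repeat this with ever fewer bidders of ever larger value and demand, until the supply runs out.

Against a class, the adversary does not know which auction will perform well on the next profile. It therefore needs one profile on which *every* auction has, in effect, promised almost all that it allocates. We show that uniformly random values give such a profile. Obvious strategyproofness nearly fixes a bidder's utility at both ends of any interval of values that the auction has isolated. The slope between these two utilities is a martingale. Since only one bidder speaks at a time, products of these martingales are martingales too, which gives enough concentration for a union bound over the class. Exponential potentials and martingale scores are used for different purposes in [7] and [8].

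For the upper bounds, the quantity that a finite class cannot encode is the scale of the values. Our auctions learn it from a clock, or from bidders whose outcome is already final.

## II. Preliminaries

A *valuation* is a function $v:\{0,\dots,m\}\to\mathbb Z_{\ge0}$ with $v(0)=0$ whose marginal values $v'(x)=v(x)-v(x-1)$ are nonnegative and nonincreasing. Lower bounds for this domain also hold for every larger one. We assume $N\ge2$.

An *auction* is a rooted tree. Each node $u$ carries a set $T(u)=\prod_iT_i(u)$ of profiles, and the root carries all of them. At an internal node one bidder $i$ speaks, and the children partition $T_i(u)$. Every profile $\mathbf v$ reaches a leaf after finitely many steps. The leaf specifies quantities $x_i(\mathbf v)$, of total at most $m$, and payments $p_i(\mathbf v)$. Write $U_i(\mathbf v)=v_i(x_i(\mathbf v))-p_i(\mathbf v)$.

Throughout, auctions satisfy $U_i\ge0$ and $p_i\ge0$, and are OSP. That is, if $i$ speaks at $u$, if $\mathbf v,\mathbf w\in T(u)$, and if $v_i$ and $w_i$ go to different children, then
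$$U_i(\mathbf v)\ \ge\ v_i(x_i(\mathbf w))-p_i(\mathbf w).\tag{1}$$
This is the standard form of the definition ([4], [12], [5, Lemma 2.4]), and it implies truthfulness.

If $v\in T_i(u)$ and $w\notin T_i(u)$, then $v$ and $w$ part at an ancestor of $u$. Hence (1) applies to them in both directions, with any two profiles of the other bidders from $T_{-i}(u)$.

For a demand $1\le d\le m$, let $\lambda_s(x)=s\min\{x,d\}$ be the linear valuation of slope $s$, and let
$$K(s,d)=\{v:\ v'(d)\ge s\}.$$
Put $z_i=\min\{x_i,d\}$. When $i$ and $\mathbf v_{-i}$ are fixed, we abbreviate $U(s)=U_i(\lambda_s,\mathbf v_{-i})$ and $z(s)=z_i(\lambda_s,\mathbf v_{-i})$. The payment assumptions and truthfulness give
$$U(0)=0,\qquad z(s-1)\le U(s)-U(s-1)\le z(s).\tag{2}$$

## III. Linear Bidders - Promised Units

This section proves the tool behind both lower bounds. Its data are:

- a class of $r$ auctions;
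- a set $A$ of $k$ bidders, with the valuations outside $A$ fixed;
- a demand $d$, integers $1\le k'<k$ and $s_0\ge0$, and a number $\theta\in(0,1)$.

Each $i\in A$ receives the valuation $\lambda_{t_i}$, where the $t_i$ are independent and uniform on $\{0,\dots,P\}$. We write $\mathbf t$ for the resulting profile.

**Theorem 3.1:** For all sufficiently large $P$, the following holds with probability at least $2/3$. All $t_i$ are at least $s_0$. Moreover, each auction of the class has a set $R\subset A$ of $k-k'$ bidders, and valuations $\bar v_i\in K(s_0,d)$ for $i\in R$, with this property: whenever the bidders of $R$ have these valuations and those of $A\setminus R$ have any valuations in $K(P,d)$, the auction gives $R$ at least
$$(1-\theta)\sum_{i\in R}z_i(\mathbf t)-\frac d\theta\ln(8r)\tag{3}$$
units. Here $z_i$ refers to that auction.

### A. A martingale for each bidder

Fix one auction. Call $i\in A$ *open* at a node $w$ if $K(P,d)\subseteq T_i(w)$. All $k$ bidders are open at the root, and each step closes at most one. Let $u$ be the first node on the path of $\mathbf t$ with exactly $k'$ open bidders, or the leaf if there is no such node. Obtain $R$ from $A$ by removing the $k'$ lowest-numbered bidders that are open at $u$.

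If $u$ is a leaf, the outcome is constant on $T(u)$, and $\bar v_i=\lambda_{t_i}$ gives (3). So assume that $u$ is not a leaf. Then no bidder of $R$ is open at $u$.

Let $w$ be $u$ or a later node on the path. The *run* of $i\in A$ at $w$ is the maximal integer interval $[a,b]\subseteq[0,P]$ that contains $t_i$ and has $\lambda_s\in T_i(w)$ for all $s\in[a,b]$. For $i\in R$ and $c\in\{a,b+1\}$, define $\alpha(c)$ as follows.

- Set $\alpha(0)=0$.
- If $1\le c\le P$, then $\lambda_{c-1}$ and $\lambda_c$ part at an ancestor $w_c$ of $w$. Set $\alpha(c)=\inf\{U_i(\lambda_c,\mathbf v_{-i}):\mathbf v_{-i}\in T_{-i}(w_c)\}$.
- Set $\alpha(P+1)=\sup\{U_i(\lambda_{P+1},\mathbf v_{-i}):\mathbf v_{-i}\in T_{-i}(u)\}$.

Once defined, $\alpha(c)$ does not change along the path. For every $\mathbf v_{-i}\in T_{-i}(w)$,
$$\alpha(c)\le U(c)\ \text{ if }c\le P,\qquad \alpha(c)\ge U(c-1)+z(c-1)\ \text{ if }c\ge1.\tag{4}$$
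The first inequality holds by definition. The second is (1) at $w_c$ when $c\le P$, and follows from (2) when $c=P+1$. In particular, $\alpha(a)\ge U(a)-d$. Define
$$Y_i(w)=\frac{\alpha(b+1)-\alpha(a)}{b+1-a},\qquad \Pi(w)=\prod_{i\in R}\Bigl(1+\frac{\theta\,Y_i(w)}d\Bigr).$$

**Lemma 3.2:** We have $Y_i\ge0$ throughout, and $Y_i\ge z_i(\mathbf t)$ at the leaf. From $u$ onwards, $\Pi$ is a martingale.

*Proof.* By (4) and (2),
$$\alpha(b+1)-\alpha(a)\ge U(b)+z(b)-U(a)\ge(b+1-a)\,z(a).$$
At a leaf, $z(a)=z_i(\mathbf t)$. This proves the first sentence.

Condition on the current node and on the runs of all bidders of $A$. These determine $u$, $R$, and all earlier nodes and runs. Conditionally, $\mathbf t$ is uniform on the product of the runs.

When $i\in R$ speaks, her run splits into intervals, and each becomes her new run with probability proportional to its length. The numerators of the corresponding values of $Y_i$ telescope, so the expectation of $Y_i$ is unchanged. No other factor of $\Pi$ changes. When a bidder outside $R$ speaks, no factor changes. □

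### B. From the martingale to a promise

Let $G=\max\{6k,s_0\}$. Call $\mathbf t$ *generic* if, for every $i\in A$ and every auction of the class, we have $G\le t_i\le P-G$, and $z(t_i-G)=z(t_i+G)$ against $\mathbf t_{-i}$. By (2), $z$ is nondecreasing, so it jumps at most $d$ times. The probability that $\mathbf t$ is not generic is therefore at most $2G(d+1)kr/(P+1)$.

**Lemma 3.3:** Let $\mathbf t$ be generic and $i\in R$. There are $\bar v_i\in T_i(u)\cap K(t_i,d)$ and an integer $h_i\ge Y_i(u)-3d/G$ such that $\bar v_i$ receives at least $h_i$ units against every profile in $T_{-i}(u)$.

*Proof.* Let $[a,b]$ be the run of $i$ at $u$.

*Case 1: $b+1-a\le G$.* Then $[a-1,b+1]\subseteq[t_i-G,t_i+G]\subseteq[0,P]$. Against $\mathbf t_{-i}$, the function $z$ has a constant value $h_i$ on this interval. By (4) and (2), $Y_i(u)\le h_i$.

Take $\bar v_i=\lambda_{t_i}$, and let $\tilde z$ be its value of $z_i$ against any profile in $T_{-i}(u)$. Since $\lambda_{a-1}\notin T_i(u)$, we may apply (1) in both directions to this profile and $(\lambda_{a-1},\mathbf t_{-i})$. Adding the two inequalities, as in the two-cycle condition of [13], gives $(t_i-a+1)(\tilde z-h_i)\ge0$. Thus $\tilde z\ge h_i$.

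*Case 2: $b+1-a>G$ and $b<P$.* Take $\bar v_i=\lambda_b$, and let $h_i$ be the minimum of $z(b)$ over $T_{-i}(u)$. At a minimizing profile,
$$\alpha(b+1)\le U(b)+d\le U(a)+h_i(b-a)+d\le\alpha(a)+h_i(b-a)+2d.$$
Hence $Y_i(u)\le h_i+2d/G$.

*Case 3: $b+1-a>G$ and $b=P$.* The set $T_i(u)$ contains $\lambda_P$ but misses some member of $K(P,d)$. Move from $\lambda_P$ to that member by raising the first marginal value in unit steps, then the second, and so on. Every intermediate function is a valuation in $K(P,d)$. We thus find $v\in T_i(u)\cap K(P,d)$ and $v^+\notin T_i(u)$ with $0\le v^+-v\le1$.

Let $(x_1,p_1)$ and $(x_2,p_2)$ be outcomes of $v$, and let $(x^+,p^+)$ be an outcome of $v^+$, all against profiles in $T_{-i}(u)$. Two applications of (1) give
$$v(x_2)-p_2\ \ge\ v^+(x^+)-p^+-1\ \ge\ v(x_1)-p_1-1.\tag{5}$$

Take $\bar v_i=v$, and let $h=h_i$ be the minimum of $z_i(v,\cdot)$ over $T_{-i}(u)$. We claim that, against every profile in $T_{-i}(u)$,
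$$U(P)\le\alpha(a)+h(P-a)+d+1.\tag{6}$$
If $z(P)\le h$, this follows from (2) and $U(a)\le\alpha(a)+d$.

Otherwise $z:=z(P)>h$, so $h<d$. At a minimizing profile, $v$ then receives exactly $h$ units, for some payment $\tilde p$. Let $p$ be the payment of $\lambda_P$ in the profile under consideration. There $v$ could report $\lambda_P$, so (5) gives $v(z)-p\le v(h)-\tilde p+1$. Since $v(z)-v(h)\ge P(z-h)$,
$$U(P)=Pz-p\le Ph-\tilde p+1.$$
At the minimizing profile $\lambda_a$ could report $v$, so $ah-\tilde p\le\alpha(a)+d$. These two inequalities prove (6).

Finally, $U(P+1)\le U(P)+d$. Taking the supremum in (6) gives $Y_i(u)\le h+3d/G$. □

*Proof of Theorem 3.1.* There are finitely many profiles $\mathbf t$, so the martingale has bounded length. By Markov's inequality and a union bound, with probability at least $3/4$ we have $\Pi(\text{leaf})\le4r\,\Pi(u)$ in every auction for which $u$ is not a leaf. For large $P$, with probability at least $2/3$, this holds and $\mathbf t$ is generic.

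For such an auction, put $Z=\sum_{i\in R}z_i(\mathbf t)$ and $H=\sum_{i\in R}h_i$. For $y\in[0,1]$ we have $1+\theta y\ge(1+\theta)^y\ge e^{\theta(1-\theta)y}$. The two lemmas therefore give
$$e^{\theta(1-\theta)Z/d}\le\Pi(\text{leaf})\le4r\,e^{\theta H/d+3k/G}\le8r\,e^{\theta H/d}.$$
So $H$ is at least (3). The bidders of $A\setminus R$ are open at $u$, so every profile described in the theorem lies in $T(u)$. On each of them, $R$ receives at least $H$ units. □

## IV. Submodular Bidders - Lower Bounds

Both proofs proceed in rounds. Between rounds we maintain:

- a set $A$ of *active* bidders, and a fixed valuation for every other, *frozen*, bidder;
- a set $K(s,d)$;
- a *debt* for each auction, such that the auction gives the frozen bidders at least that many units whenever all active valuations lie in $K(s,d)$.

Initially the frozen valuations are zero, $K(s,d)=K(0,1)$, and all debts are zero. No debt can exceed $m$.

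A round chooses $k'$, $\theta$ and a demand $d$ at least as large as the previous one. It applies Theorem 3.1 with $s_0=s$ and a large $P\ge s$, and picks a profile $\mathbf t$ satisfying the conclusion. It then *charges* an auction with the highest welfare on $\mathbf t$. This means that it freezes that auction's set $R$ at the valuations $\bar v_i$, adds (3) to its debt, and continues with $K(P,d)$.

The newly frozen valuations and the set $K(P,d)$ lie inside the previous set. Hence the earlier debts of *all* auctions remain valid. The new debt concerns different bidders, so it may be added to the old one.

Below, $\Phi$ is the sum of $v_i(m)$ over the bidders frozen before the round. It does not depend on $P$.

### A. Large ratios

**Theorem 4.1:** Suppose that a class of $r$ auctions has ratio at most $\rho$. For $0<\delta\le1/10$, put
$$g=\lceil3\rho/\delta^2\rceil,\qquad k_*=\lceil\ln(8r)/\delta\rceil,\qquad J=\lfloor r\rho/(1-5\delta)\rfloor+1.$$
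Then $N<k_*g^J$.

*Proof.* Suppose not. Start with $k_*g^J$ active bidders and play $J$ rounds. In a round with $k$ active bidders, take $k'=k/g$, $\theta=\delta$ and $d=\lceil2m/(\delta k)\rceil$. Since $k\le m$, we have $d\le3m/(\delta k)$. Since $k'\ge k_*$,
$$\frac d\delta\ln(8r)\le k'd\le\frac{\delta m}\rho.\tag{7}$$

We have $\delta k\ge30$. By Chebyshev's inequality, the probability that fewer than $\delta k/2$ slopes are at least $(1-\delta)P$ is at most $4/(\delta k)+o(1)$ as $P\to\infty$. This is below $1/3$, so we may choose $\mathbf t$ with at least $\delta k/2$ such slopes. Their total demand is at least $m$, so $\mathrm{OPT}\ge(1-\delta)Pm$.

Take $P$ large enough that $\Phi\le\delta Pm/\rho$. The charged auction has welfare at least $\mathrm{OPT}/\rho$ and at most $\Phi+P\sum_{i\in A}z_i(\mathbf t)$. Therefore
$$\sum_{i\in A}z_i(\mathbf t)\ge(1-2\delta)m/\rho.$$
By (7), the sum over $R$ is at least $(1-3\delta)m/\rho$, and the debt grows by at least $(1-5\delta)m/\rho$.

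After $J$ rounds the debts total more than $rm$, which is impossible. □

### B. Ratios close to one

Near the optimum, a small debt already disqualifies an auction. A round can then afford to freeze only a small fraction of the active bidders.

**Theorem 4.2:** Let $0<\delta\le1/50$. Suppose that, on every profile, some member of a class of $r$ auctions obtains welfare at least $(1-\delta^2/2)\,\mathrm{OPT}$. Then
$$\lfloor\delta N\rfloor<\frac4\delta\,e^{30\delta r}\ln(8r).$$

*Proof.* Suppose not. Start with $\lfloor\delta N\rfloor$ active bidders and play $r+1$ rounds, with
$$k'=k-\lceil20\delta k\rceil,\qquad\theta=1/2,\qquad d=\lfloor m/k\rfloor.$$
As long as $\delta k\ge1$, we have $k'\ge(1-21\delta)k\ge e^{-30\delta}k$. So every round has $\delta k\ge4\ln(8r)>8$. Since $k\le\delta m$, it also has $(1-\delta)m\le kd\le m$.

By Chebyshev's inequality, the probability that more than $2\delta k$ slopes lie below $\delta P$ is at most $1/(\delta k)+o(1)<1/3$. Choose $\mathbf t$ with at most $2\delta k$ such slopes.

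All active demand can be served. An auction that leaves $3\delta kd$ or more units of it unserved has welfare at most $\mathrm{OPT}+\Phi-\delta^2Pkd$. As $\mathrm{OPT}\le Pkd+\Phi$, this is less than $(1-\delta^2/2)\,\mathrm{OPT}$ for large $P$. The charged auction therefore leaves fewer than $3\delta kd$ units of active demand unserved.

This has two consequences. First, it gives the active bidders more than $(1-4\delta)m$ units, so its debt before the round is below $4\delta m$. Second, $\sum_{i\in R}z_i(\mathbf t)\ge17\delta kd$, so its debt grows by at least
$$\tfrac{17}2\,\delta kd-2d\ln(8r)\ge8\delta kd>4\delta m.$$
Thus no auction is charged twice. This contradicts the number of rounds. □

## V. Submodular Bidders - Few Auctions

We now match Theorem 4.1. The building block is a clock phase in which bidders clinch units, as in [14]. Chaining such phases follows the auction of [3], which halves the active set while doubling the bundles. We shrink the active set faster, divide the phases among $r$ auctions, and add a closing sale that links consecutive auctions.

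Let $p$ be the current price per unit. A bidder who quits keeps what she has bought and receives nothing more.

> **Algorithm 1** Phase$(k,q)$
>
> 1: While more than $k$ bidders are active, let the active bidders in turn stay or quit at price $p$. Stop as soon as $k$ remain. After each full pass that leaves more than $k$, raise $p$ by $1/m!$.
>
> 2: Each active bidder either buys $q$ further units at price $p$ each, or quits.

A bidder's *average* is her mean marginal value for her next $q$ units. A truthful bidder stays if her average exceeds $p$, and buys if it is at least $p$.

A quitter's average is thus at most the closing price of the phase. If the price rose during the phase, exactly $k$ bidders buy, because all averages and prices are multiples of $1/m!$.

Fix integers $\beta\ge2$ and $L\ge1$ such that $\beta^{rL-1}\ge N$ and $\mu:=\lfloor m/(L+\beta+2)\rfloor\ge1$. For $1\le j\le rL$, put
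$$k_j=\lceil\min\{n,\mu\}/\beta^{j-1}\rceil,\qquad q_j=\lceil\mu/k_j\rceil.$$
Then $k_{j-1}\le\beta k_j$, $q_j\le\beta q_{j-1}$ and $k_{rL}=1$.

> **Algorithm 2** The auction $\mathcal A_a$, for $1\le a\le r$
>
> 1: Start with all bidders active and $p=0$.
>
> 2: Run Phase$(k_j,q_j)$ for $j=(a-1)L+1,\dots,aL$.
>
> 3: The bidders who quit report their valuations. Let $E$ be their optimal welfare with $m$ units.
>
> 4: The remaining bidders in turn buy as many further units as they wish from a stock of $\beta\mu$, at price $\max\{p,E/(2m)\}$ each.

**Lemma 5.1:** Each $\mathcal A_a$ is an auction in the sense of Section II.

*Proof.* The phases sell at most $\sum_j(\mu+k_j-1)\le(L+2)\mu$ units, so the allocation is feasible. Every clock stops, and payments are nonnegative.

Truthful play never lowers a bidder's current utility, while quitting preserves it exactly. Hence truthful staying and buying are obviously dominant, and utilities are nonnegative. When truthful play calls for quitting, the bidder's average is at most $p$. Any further purchase would include the whole next block, at prices of at least $p$, and so could not raise her utility.

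The reports in step 3 do not affect the bidders who make them. The choice in step 4 determines the chooser's outcome. □

**Theorem 5.2:** The class $\{\mathcal A_1,\dots,\mathcal A_r\}$ has ratio at most $(1+4/\beta)\,m/\mu+6\beta+4$.

*Proof.* Fix a profile and an optimal allocation $x^*$. Let $W$ be the largest welfare of the $r$ auctions. Each auction's revenue is at most $W$.

Let $p_j$ be the closing price of phase $j$. If the price rose in that phase, the phase earned $p_jk_jq_j\ge p_j\mu$. Hence every $p_j$ is at most $W/\mu$. Put
$$\pi=\max\Bigl\{\frac W\mu,\frac{\mathrm{OPT}}{2m}\Bigr\},\qquad \sigma_i=\max\{0,\ v_i(x_i^*)-\pi x_i^*\},$$
and write $\sigma(S)=\sum_{i\in S}\sigma_i$. No price exceeds $\pi$, and $\mathrm{OPT}\le\pi m+\sigma([n])$.

In $\mathcal A_a$, let $F_a$ be the bidders who quit in the first phase, $I_a$ those who quit later, and $S_a$ those who reach step 4. A bidder who quits in phase $j$ while holding $y_i$ units values her next block at no more than $p_jq_j$, and every later unit at no more than $\pi$. Therefore
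$$\sigma_i\le v_i(y_i)+p_jq_j.\tag{8}$$
We establish four facts.

1) $\sigma(I_a)\le(1+2\beta)W$. Consider a phase $j$ other than the first. Its participants are the buyers of phase $j-1$. If the price rose, their number times $p_jq_j$ is at most $\beta$ times the revenue of phase $j$, since $k_{j-1}\le\beta k_j$. Otherwise it is at most $\beta$ times the revenue of phase $j-1$, since $q_j\le\beta q_{j-1}$. Now sum (8).

2) $\sigma(F_1)=0$, and $\sigma(F_a\cap S_{a-1})\le\beta W$ for $a>1$. In phase 1, either nobody quits, or $q_1=1$ and all marginal values of the quitters are at most $\pi$. For $a>1$, let $j$ be the first phase of $\mathcal A_a$. Then $|S_{a-1}|\le\beta k_j$, and (8) holds with $y_i=0$. Also $p_jk_jq_j\le W$, because the price either rose or is zero.

3) For every $a$, either $\sigma(S_a)\le W$ or $\sigma([n]\setminus S_a)\le2mW/(\beta\mu)$. If stock remains after step 4, every bidder of $S_a$ values her next unit at no more than $\pi$. Her $\sigma_i$ is then at most the value she receives, which gives the first bound. If the stock sells out, then $W\ge\beta\mu E/(2m)$. Since $E\ge\sigma([n]\setminus S_a)$, this gives the second.

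4) $\sigma(S_r)\le W$. This set has at most one bidder, and she receives at least $\mu$ units. So $v_i(\mu)\le W$, and her later marginal values are at most $W/\mu\le\pi$.

By fact 4, there is a least $a$ with $\sigma(S_a)\le W$. Fact 2, together with fact 3 for $a-1$ when $a>1$, gives $\sigma(F_a)\le\beta W+2mW/(\beta\mu)$. With fact 1,
$$\sigma([n])\le\gamma W,\qquad\text{where }\gamma=3\beta+2+\frac{2m}{\beta\mu}.$$
Whichever term defines $\pi$, it follows that $\mathrm{OPT}\le(m/\mu+2\gamma)W$. □

## VI. Submodular Bidders - Near-Optimal Classes

As in the random sampling auction of [6], we learn a price from one group of bidders and post it to the rest. Three changes make the loss small and the class short. The group comes from an almost universal hash family [15], its main bidder is served rather than discarded, and the final sale uses two nearby prices.

Fix an integer $B\ge15$. There is a list of $\lceil6B\ln N\rceil$ colorings $[N]\to[B]$ in which every pair of indices has the same color in at most a $2/B$ fraction of the list. Indeed, for a random list, Chernoff's bound gives failure probability at most $N^{-2}$ for each pair.

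For an integer $M\ge0$, let $\Gamma(M)=\{\lfloor eM/B\rfloor:e=0,\dots,B\}$. Every integer $x\in[0,M]$ has points $x^-\le x\le x^+$ of $\Gamma(M)$, each within $M/B$ of $x$.

A member of our class is specified by a coloring from the list, a color, a quantity $q\in\Gamma(m)$, an integer $0\le j\le2B^2$, and a quota $Q\in\Gamma(m-q)$. There are $O(B^6\log N)$ members.

> **Algorithm 3** The Two Prices Auction
>
> 1: Starting from price 0, run step 1 of Phase$(N,1)$. Let $p_0$ be the closing price. Color the $N$ remaining bidders in index order. Let $C$ be those of the chosen color, and $D$ the rest.
>
> 2: If $q>0$, the members of $C$ who value $q$ units below $p_0q$ quit. Then run Phase$(1,q)$ on the others in $C$, starting from price $p_0$.
>
> 3: All members of $C$ report their valuations. Let $E$ be their optimal welfare with $m$ units. Put $M=m-q$, and stop if $M=0$.
>
> 4: Put $\Delta=E/(BM)$. The bidders of $D$ in turn buy from a stock of $M$ units. The first $Q$ units sold cost $p^-=p_0+j\Delta$ each, and the others cost $p^+=p^-+\Delta$ each.

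In step 4, a truthful bidder buys as long as her marginal value is at least the price. No unit is ever sold below $p_0$, so the incentive argument of Lemma 5.1 applies here as well.

**Theorem 6.1:** On every profile, for at least half of the colorings, some choice of the other four parameters gives welfare at least $(1-14/B)\,\mathrm{OPT}$.

*Proof.* We may assume $\mathrm{OPT}>0$, and measure money in units of $\mathrm{OPT}$.

The quitters of step 1 have no marginal value above $p_0$. If $p_0>0$, then $m$ bidders remain, each with first marginal value at least $p_0$. Thus $p_0m\le1$, and some optimal allocation $x^*$ uses only the remaining bidders and only marginal values of at least $p_0$. Put $w_i=v_i(x_i^*)$.

*The color.* Sum $w_iw_{i'}$ over the ordered pairs $i\ne i'$ of the same color. The average of this sum over the list is at most $2/B$, so it is at most $4/B$ for at least half of the colorings. Fix one of these. Summing over its color classes,
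$$\sum_Cw(C)\Bigl(w(C)-\max_{i\in C}w_i\Bigr)\le\frac4B.$$
The classes with $w(C)\ge1/(2B)$ have total weight at least $1/2$. One of them therefore contains a bidder $i$ with $w(C)-w_i\le8/B$. Choose this class. Then
$$w_i+w(D)\ge1-8/B,\qquad 1/(2B)\le E\le1.$$

*The quantity.* Let $x=x_i^*$, with neighbors $x^-$ and $x^+$ in $\Gamma(m)$.

- If $x\ge m/2$, take $q=x^-$. By concavity, $v_i(q)\ge(1-2/B)w_i$.
- If $x<m/2$ and $v_i(x^+)\ge p_0x^+$, take $q=x^+$.
- Otherwise take $q=x^-$. Then $v_i(q)\ge p_0x^-\ge p_0x^+-2/B\ge w_i-2/B$.

In every case,
$$v_i(q)\ge p_0q,\qquad v_i(q)\ge w_i-2/B,\qquad M\ge(1-2/B)(m-x).$$
If $q>0$, step 2 sells the bundle to a member of $C$ who values it most. So step 2 contributes at least $w_i-2/B$. If $M=0$, then $w(D)=0$ and we are done.

*The prices.* Among the marginal values of $D$ that are at least $p_0$, let $W'$ be the sum of the largest $M$, or of all of them if there are fewer. The allocation $x^*$ uses at most $m-x$ of these values, so $W'\ge w(D)-2/B$.

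If there are at most $M$ such values, then $j=0$ and $Q=M$ obtain $W'$. Otherwise, let $p^*$ be the $M$-th largest and take $j=\lfloor(p^*-p_0)/\Delta\rfloor$. Since $p^*M\le1$, we have $j\le2B^2$. Moreover $p^-\le p^*<p^+$.

*The quota.* List the marginal values of $D$ that are at least $p^-$, bidder by bidder, in decreasing order for each bidder. With quota $Q$ and unlimited stock, step 4 would serve the first $Q$ entries and every later entry of at least $p^+$. Let $S(Q)$ be the number served.

We have $S(0)<M\le S(M)$, and $S$ increases in steps of 0 or 1. So $S(Q_0)=M$ for some $Q_0\le M$. Rounding $Q_0$ down to $\Gamma(M)$ gives a quota with $M-M/B\le S(Q)\le M$.

With this quota the stock suffices. Every entry of at least $p^+$ is served, and every unit sold is worth at least $p^-$. Step 4 therefore contributes at least
$$W'-\Delta M-p^-M/B\ \ge\ W'-2/B.$$
The total welfare is at least $w_i+w(D)-6/B\ge1-14/B$. □

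## VII. Combining the Lower and Upper Bounds

**Theorem 7.1:** Consider deterministic, OSP, individually rational auctions with nonnegative payments, on all integer valuations with decreasing marginal values. Let $N=\min\{n,m\}$ and $\ell=(\ln N)/r$.

1) As $\ell\to\infty$, uniformly in $n$, $m$ and $r$,
$$\rho^*(n,m,r)=(1+o(1))\,\frac{\ell}{\ln\ell}.$$

2) For large $N$ and $N^{-1/2}\le\epsilon\le1/2$, the smallest class that contains a member of welfare at least $(1-\epsilon)\,\mathrm{OPT}$ for every profile has size $\Omega(\epsilon^{-1/2}\log N)$ and $O(\epsilon^{-6}\log N)$.

3) For every fixed $\rho>1$, naming a member of the smallest class of ratio at most $\rho$ takes $\log_2\ln N\pm O_\rho(1)$ bits.

4) There is a lottery over auctions that uses $\log_2\ln N+O(1)$ random bits and has expected welfare $\Omega(\mathrm{OPT})$ on every profile. Any lottery with a fixed ratio $\rho$ needs $\log_2\ln N-O_\rho(1)$ random bits in the worst case.

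*Proof.* Take logarithms in Theorem 4.1 and divide by $r$. Since $(\ln k_*)/r=O_\delta(1)$, every class of ratio at most $\rho$ satisfies
$$\ell\le\Bigl(\frac\rho{1-5\delta}+1\Bigr)\ln\Bigl\lceil\frac{3\rho}{\delta^2}\Bigr\rceil+O_\delta(1).\tag{9}$$
For fixed $\delta$ and large $\ell$, this excludes $\rho\le(1-6\delta)\,\ell/\ln\ell$. As $\delta$ is arbitrary, the lower bound in part 1 follows.

For the upper bound, apply Theorem 5.2 with $\beta=\lceil\ell/\ln^2\ell\rceil$ and $L=\lceil\ell/\ln\beta\rceil+1$. Then $\beta^{rL-1}\ge N$, $L=(1+o(1))\,\ell/\ln\ell$, $\beta\to\infty$ and $\beta=o(L)$. Since $m\ge e^\ell$, we have $m/\mu=(1+o(1))L$. This proves part 1.

For part 2, the upper bound is Theorem 6.1 with $B=\lceil14/\epsilon\rceil$. If $\epsilon\le1/5000$, apply Theorem 4.2 with $\delta=\sqrt{2\epsilon}\ge N^{-1/4}$. It gives
$$30\,\delta r+\ln\ln(8r)\ge\tfrac12\ln N-O(1).$$
Either $r\ge(\ln N)/\delta$, or the second term is $O(\ln\ln N)$. In both cases $r=\Omega(\delta^{-1}\log N)$. For larger $\epsilon$, use (9) with $\rho=2$.

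For fixed $\rho$, inequality (9) gives $r=\Omega_\rho(\log N)$. This proves the lower bounds in parts 3 and 4, because $b$ bits select among at most $2^b$ auctions. The upper bound in part 3 is Theorem 6.1.

For the lottery, take $B=28$. By Theorem 6.1, on every profile a constant fraction of the $O(\log N)$ parameter choices obtain at least $\mathrm{OPT}/2$. Repeat members until their number reaches the next power of two, and draw one uniformly. □

*Remark:* The lower bounds use obvious strategyproofness, and values whose size depends on the class. They do not cover auctions that are only WGSP, or domains with a small known bound on the values. The exponent of $1/\epsilon$ in part 2 lies between $1/2$ and $6$, and we have not determined it.

## VIII. References

1) D. Fotakis, E. Soumalias and P. Patsilinakos. Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions.
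2) P. Milgrom and I. Segal. Deferred-Acceptance Auctions and Radio Spectrum Reallocation. EC 2014.
3) V. Gkatzelis, E. Markakis and T. Roughgarden. Deferred-Acceptance Auctions for Multiple Levels of Service. EC 2017.
4) S. Li. Obviously Strategy-Proof Mechanisms. American Economic Review, 2017.
5) S. Ron. Impossibilities for Obviously Strategy-Proof Mechanisms. SODA 2024; arXiv:2311.02589.
6) S. Ron and D. Schoepflin. On the Power of Randomization for Obviously Strategy-Proof Mechanisms. arXiv:2502.11148, 2025.
7) M. Afshinmehr, J. Ascher, A. Ashuri, V. Gkatzelis, P. Mahmoudkhan, A. Rubinstein and D. Schoepflin. Tight Approximation Bounds for Clock Auctions. arXiv:2612.15114, 2026.
8) H. Zhang. Obviously Strategyproof Binary Allocation: the Power of Two Directions. arXiv:2612.30975, 2026.
9) J. Morgenstern and T. Roughgarden. The Pseudo-Dimension of Near-Optimal Auctions. NIPS 2015.
10) V. Gkatzelis, D. Schoepflin and X. Tan. Clock Auctions Augmented with Unreliable Advice. SODA 2025.
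11) H.-J. Böckenhauer, D. Komm, R. Královič, R. Královič and T. Mömke. On the Advice Complexity of Online Problems. ISAAC 2009.
12) S. Bade and Y. A. Gonczarowski. Gibbard-Satterthwaite Success Stories and Obvious Strategyproofness. EC 2017.
13) D. Ferraioli, A. Meier, P. Penna and C. Ventre. On the Approximation Guarantee of Obviously Strategyproof Mechanisms. arXiv:1805.04190, 2018.
14) L. M. Ausubel. An Efficient Ascending-Bid Auction for Multiple Objects. American Economic Review, 2004.
15) J. L. Carter and M. N. Wegman. Universal Classes of Hash Functions. Journal of Computer and System Sciences, 1979.
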